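# Point sources in a continuous branched transport model: a sharp threshold at the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extended Dynamic Monge–Kantorovich model of Facca, Cardin and Putti, a conductivity grows like the power $\beta$ of the flux it carries. We study the branching regime $\beta>1$ with Dirac sources and uniform initial conductivity. We call a solution regular if its flux is asymptotically radial at each source, with a power rate that is uniform in time. In every dimension $d\ge2$, on smooth bounded domains and on boxes, a unique regular solution exists for a short time when $\beta$ is below the golden ratio. From the golden ratio on, none exists on any time interval, provided the regular part of the initial flux is nonzero at some source. This condition always holds in convex planar domains. In a larger class uniqueness can fail: for $\beta=2$ in $\mathbb R^3$ we give explicit finite-energy solutions in which a channel sprouts from a point source with arbitrary direction and speed.

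**Keywords:** branched transport, Monge–Kantorovich dynamics, point sources, ill-posedness.

## 1. Introduction

We determine how far the local theory of the extended Dynamic Monge–Kantorovich (DMK) model of [1] extends to point sources. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain or a rectangular box. Let $f=\sum_i f_i\delta_{x_i}$ be a nonzero finite sum, with distinct *poles* $x_i\in\Omega$, $f_i\neq0$ and $\sum_i f_i=0$. The model with uniform initial conductivity reads
$$
-\operatorname{div}(\mu\nabla u)=f,\qquad \mu'=(\mu|\nabla u|)^\beta-\mu,\qquad \mu(0)=1, \tag{1}
$$
with zero Neumann conditions. The flux is $v=-\mu\nabla u$, and $u$ is defined up to a constant.

For $\beta=1$, bounded forcing and Hölder initial data, local existence and uniqueness are proved in [2]. The authors of [1] remark that this result could be extended to $\beta>1$, and they assume well-posedness. However, two of their three branching experiments, TC2 and TC3, use Dirac masses. The conductivity then becomes unbounded at once, and the argument of [2] does not apply.

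Let $v_0$ be the flux for $\mu\equiv1$. Near $x_i$,
$$
v_0=V_i+\nabla H_i,\qquad V_i=\frac{f_i}{|S^{d-1}|}\frac{x-x_i}{|x-x_i|^d},\qquad H_i\text{ harmonic}.
$$
We consider solutions that keep this leading singularity. Put $\Omega^*=\overline\Omega\setminus\{x_i\}_i$.

**Definition.** A *regular solution* on $[0,T]$ has $\mu,\mu',\nabla u$ continuous on $[0,T]\times\Omega^*$ and satisfies the last two equations of (1) there. It satisfies $\int\mu\nabla u\cdot\nabla\phi=\sum f_i\phi(x_i)$ for all $\phi\in C^1(\overline\Omega)$. Finally, for some $C,\gamma>0$,
$$
|v-V_i|\le C|x-x_i|^\gamma|V_i|\qquad\text{near each }x_i,\text{ for }0\le t\le T. \tag{2}
$$

By Weyl's lemma, a regular solution has $v(0)=v_0$.

**Theorem 1.** *Let $\beta_*=(1+\sqrt5)/2$.*

*(a) If $1<\beta<\beta_*$, then (1) has a regular solution for some $T>0$, and at most one for each $T$.*

*(b) If $\beta\ge\beta_*$ and $\nabla H_i(x_i)\ne0$ for some $i$, then (1) has no regular solution for any $T>0$.*

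*(c) If $d=2$ and $\Omega$ is convex, then $\nabla H_i(x_i)\ne0$ for some $i$.*

Thus TC2 and TC3 with uniform data are locally and uniquely solvable in this class for the tested values $\beta=1.1$ and $1.5$. They are not solvable in it for the tested values $\beta=2$ and $3$.

The threshold has a heuristic explanation. The initial relative anisotropy at a pole is of order $|V_i|^{-1}$. The conductivity grows by the factor $t|V_i|^\beta$, and competition between parallel channels amplifies relative differences by the power $\beta-1$ of that factor. The result is $t^{\beta-1}|V_i|^{\beta^2-\beta-1}$, which vanishes at the pole exactly when $\beta<\beta_*$. The main difficulty in (b) is that other angular modes may grow faster than the one that is forced, so their nonlinear effect must be controlled.

Above the threshold one may try the larger class suggested by the variational energy in [1]. For $\Omega=\mathbb R^3$ and $f=\delta_0$, a *finite-energy solution* satisfies the equation for $\mu$, in integrated form, for almost every $x$. For $t>0$, its potential is Lipschitz, vanishes at infinity and has $\int\mu|\nabla u|^2<\infty$. Moreover, $\int\mu\nabla u\cdot\nabla\phi=\phi(0)$ for all compactly supported Lipschitz $\phi$ with $\int\mu|\nabla\phi|^2<\infty$.

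**Theorem 2.** *Let $\Omega=\mathbb R^3$, $f=\delta_0$ and $\beta=2$. For every line through $0$ and every $L>0$, problem (1) has a finite-energy solution whose conductivity is singular exactly on the centered segment of that line with half-length $L(e^t-1)^{1/4}$.*

We know of no earlier existence or non-existence theorem for (1) with point sources and $\beta>1$. The closest result is [2]. Regularized gradient flows for the case $\beta=1$ are studied in [3], and the related Hu–Cai system, which includes diffusion, in [4, 5]. The instability of parallel channels is well known in discrete models [6, 7]. We use the Mellin transform in the manner of Kondrat'ev [8]. The ansatz behind Theorem 2 is that of Ham's shape-preserving ellipsoids [9], and non-uniqueness through new needles occurs in Peterson's model of Laplacian growth [10].

## 2. The equations near a point source

Replacing $(t,\mu,u)$ by $(e^t-1,e^t\mu,e^{-t}u)$ leaves $v$ unchanged and removes the decay term. From now on the system is
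$$
\operatorname{div}v=f,\qquad v/\mu\text{ is a gradient},\qquad \mu(t)=1+\int_0^t|v|^\beta. \tag{3}
$$
We write $n=d-1$ and $\langle g\rangle(t)=\frac1t\int_0^tg$.

Near $x_i$ put $r=|x-x_i|$ and $s=\log r$. We work on the cylinder $\mathcal C=\mathbb R\times S^n$, with $e=\partial_s$. The field $f_i|S^n|^{-1}r^{-n}G$ is *represented* by the field $G$ on $\mathcal C$, so $V_i$ is represented by $e$. Divergence-free fields have divergence-free representatives. If $\bar\mu>0$ is radial, the fields $\bar\mu\nabla\omega$ are those represented by $\nabla\psi+b\psi e$, where
$$b=1-n-\partial_s\log\bar\mu$$
and $\psi$ is a constant multiple of $r^{n-1}\bar\mu\,\omega$.

The basic linear problem is
$$
G=F-\nabla\psi-b\psi e,\qquad \operatorname{div}G=0. \tag{4}
$$
Let $Y$ be a normalized spherical harmonic of degree $k\ge1$ and eigenvalue $\ell=k(k+n-1)$. Integrating over $S^n$, set
$$
g=\int(e\cdot G)Y,\quad m=\sqrt\ell\int\psi Y,\quad F_1=\int(e\cdot F)Y,\quad F_2=\ell^{-1/2}\int F\cdot\nabla Y .
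$$
Then (4) gives
$$
g_s+\sqrt\ell\,m=\sqrt\ell\,F_2,\qquad m_s+bm+\sqrt\ell\,g=\sqrt\ell\,F_1. \tag{5}
$$

## 3. Regular solutions and their existence

### 3.1. Case $1<\beta<\beta_*$: existence

Choose $r_0$ so that the balls $B(x_i,5r_0)$ are disjoint, lie in $\Omega$, and have $|\nabla H_i|\le|V_i|/4$. For $j=1,2,3$, let $\chi_j$ be a smooth radial cutoff around each pole, equal to $1$ for $r\le jr_0$ and to $0$ for $r\ge(j+1)r_0$. Put
$$\bar\mu=1+t\chi_1|V_i|^\beta,\qquad \zeta=1-1/\bar\mu .$$
We also regard these as functions on all of $\mathcal C$. The functions $\zeta,b$ and their $s$-derivatives are bounded uniformly for $0<t\le1$.

Fix $\alpha\in(0,1)$ and let $X_\delta=e^{\delta s}C^\alpha(\mathcal C)$. A function or field on $\Omega$ belongs to $X_\delta$ if it is $C^\alpha$ away from the poles and it, or its representative, is in $X_\delta$ near them. Fields must also be tangent to $\partial\Omega$. The functions $\zeta$ and $\partial_s\log\bar\mu$, and their $s$-derivatives, are $O(\min(1,tr^{-n\beta}))$. Hence, for $0\le\delta'-\delta\le n$,
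$$
\text{multiplication by }\zeta\text{ or }\partial_s\log\bar\mu\text{ maps }X_{\delta'}\to X_\delta\text{ with norm }O\big(t^{(\delta'-\delta)/(n\beta)}\big). \tag{6}
$$

**Lemma 1.** *For small $\delta>0$ and $F\in X_\delta$, problem (4) has a unique solution $G=\mathbb P_tF\in X_\delta$ for which $e\cdot G$ has zero spherical means. The operators $\mathbb P_t$ are uniformly bounded. Let $K_t\sigma=e\cdot\mathbb P_t(\sigma e)$. If $\Lambda>\beta-1$ and $\delta$ is small enough, then*
$$\mathcal T\sigma=\beta\zeta\langle K\sigma\rangle$$
*has spectral radius less than $1$ for the norm $\sup_{0<t\le1}t^{-\Lambda}\|\sigma(t)\|_{X_\delta}$.*

*Proof.* The spherical mean of $e\cdot F$ is absorbed by a radial $\psi$ and contributes nothing to $G$. We split the other harmonics at a large degree $k_0$.

*Degrees $1\le k\le k_0$.* If $F_2=0$, then (5) reads $-g_{ss}-bg_s+\ell g=\ell F_1$. The barrier $e^{\delta s}$ gives a solution with
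$$\sup e^{-\delta s}|g|\le(1+C\delta)\sup e^{-\delta s}|F_1|,$$
where $C$ is independent of $k$. The equation then bounds the derivatives of $g$. A general $F_2$ is removed by subtracting $(g_0,g_0/\sqrt\ell)$, where $\partial_sg_0+g_0=\sqrt\ell F_2$. For a small fixed $\delta_0>\delta$, the barrier $\cosh(\delta_0s)$ gives uniqueness in every degree. In particular $\mathbb P_t$ does not depend on $\delta$ or $\alpha$. Since $\langle t^\Lambda\rangle=t^\Lambda/(1+\Lambda)$, the spectral radius of $\mathcal T$ on these degrees is at most $\beta(1+C\delta)/(1+\Lambda)<1$.

*Degrees $k>k_0$.* For functions containing only these degrees, the Arzelà–Ascoli theorem on $S^n$ and interpolation give, as $k_0\to\infty$,
$$
\|\phi\|_\infty\le o(1)\|\phi\|_{C^\alpha},\qquad \|\phi\|_{C^\alpha}\le o(1)\|\phi\|_{C^{1,\alpha}}. \tag{7}
$$
With tildes denoting multiplication by $e^{-\delta s}$, equation (4) becomes
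$$
(1-\Delta)\tilde\psi=-\operatorname{div}\tilde F-\delta\,e\cdot\tilde F+\partial_s\big((b+2\delta)\tilde\psi\big)+(1+\delta b+\delta^2)\tilde\psi .
$$
Both $(1-\Delta)^{-1}$ and $(1-\Delta)^{-1}\operatorname{div}$ map $C^\alpha$ to $C^{1,\alpha}$. By (7), a Neumann series solves this equation. It also shows that, in operator norm on these degrees and uniformly in $t$,
$$
e^{-\delta s}K_te^{\delta s}=\bar K+o(1),\qquad \bar K=(1-\Delta_{S^n})(1-\Delta)^{-1}.
$$

The spectral radius of $\bar K$ on $C^\alpha$ is at most $1$. Indeed, for complex $|\xi|>1$,
$$
\xi-\bar K=\xi\big[(1-\xi^{-1})(1-\Delta_{S^n})-\partial_s^2\big](1-\Delta)^{-1}.
$$
The bracket is strongly elliptic and coercive on $H^1(\mathcal C)$. Lax–Milgram with slowly decaying weights $e^{-\eta|s-s_0|}$, followed by Schauder estimates, shows that it is an isomorphism $C^{2,\alpha}\to C^\alpha$.

The commutator $[\bar K,\zeta]$ maps $C^\alpha$ to $C^{1,\alpha}$, so it is $o(1)$ by (7). Multiplication by $\zeta\in[0,1]$ has norm at most $1+o(1)$, also by (7). For fixed $j$ we therefore have
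$$\|\mathcal T^j\|\le\Big(\frac{\beta}{1+\Lambda}\Big)^j\big(\|\bar K^j\|+o(1)\big)$$
on these degrees. Choosing first $j$ and then $k_0$ makes this less than $1$. ∎

Since $\beta<\beta_*$, we have $\beta-1<1/\beta$. Fix $\Lambda$ between these numbers. Then take $\delta$ so small that Lemma 1 holds for $\delta$ and $2\delta$, and
$$\beta-1<\Lambda<\Lambda_1:=\frac{n-\delta}{n\beta}.$$

For a $C^{1,\alpha}$ function $H$, put $E[H]=(H-H(x_i))\nabla\log\bar\mu$ in each ball and $E[H]=0$ elsewhere. In each ball
$$\nabla H-E[H]=\bar\mu\nabla\frac{H-H(x_i)}{\bar\mu},$$
and (6) gives $\|E[H]\|_{X_\delta}\le Ct^{\Lambda_1}\|\nabla H\|_{C^\alpha}$.

**Lemma 2.** *For small $t$ there are uniformly bounded linear operators $\Pi_t$ on the fields in $X_\delta(\Omega)$ such that $\Pi_tF$ is divergence free in $\Omega$ and $(\Pi_tF-F)/\bar\mu$ is a gradient in $\Omega^*$. On $\{r\le2r_0\}$, the map $F\mapsto\Pi_tF-\mathbb P_t(\chi_2F)$ is the sum of a uniformly bounded operator into $X_n$ and an operator of norm $O(t^{\Lambda_1})$ into $X_\delta$.*

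*Proof.* Write $\mathbb P_t(\chi_2F)=\chi_2F-\bar\mu\nabla\omega_i$ near $x_i$, with $\omega_i$ of zero mean on $r=3r_0$. Let $\check F=F-\bar\mu\nabla\sum_i\chi_3\omega_i$. For $r<2r_0$ this field equals $\mathbb P_t(\chi_2F)$, so it is divergence free there, including at the pole. Thus
$$\operatorname{div}\check F=\operatorname{div}((1-\chi_1)\check F)+\nabla\chi_1\cdot\check F.$$
By Schauder theory, after reflection if $\Omega$ is a box, the Neumann problem $\Delta H=\operatorname{div}\check F$ has a solution with $\|\nabla H\|_{C^\alpha(\overline\Omega)}\le C\|F\|_{X_\delta}$.

Set $Q_tF=\check F-\nabla H$ and $S_tF=E[H]$. Then $Q_tF$ is divergence free, and $(Q_tF-F+S_tF)/\bar\mu$ is a gradient. Since $\|S_t\|=O(t^{\Lambda_1})$ and $\nabla H\in X_n$, the operator $\Pi_t=Q_t(I-S_t)^{-1}$ has the required properties. ∎

**Proposition 1.** *If $1<\beta<\beta_*$, a regular solution exists for some $T>0$.*

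*Proof.* Let $E_0=E[H_i]$ in each ball and $E_0=0$ elsewhere. Since $V_i/\bar\mu$ is radial, $(v_0-E_0)/\bar\mu$ is a gradient. Write $\mu=\bar\mu(1+\sigma)$ and $v=v_0+w$. Near the poles, let $G$ represent $w$ and let $G_0\in X_n$ represent $\nabla H_i$. System (3) follows from
$$
w=\Pi_t\Big[\frac{\sigma}{1+\sigma}(v_0+w)-E_0\Big], \tag{8}
$$
$$
\sigma=\zeta\big\langle|e+G_0+G|^\beta-1\big\rangle+\frac{1-\chi_1}{\bar\mu}\int_0^t|v_0+w|^\beta. \tag{9}
$$

We work in the ball $\|\sigma(t)\|_{X_\delta}\le t^\Lambda$, $0<t\le T$. A Neumann series solves (8) and gives $w=\Pi_t(\sigma v_0)+w_1$. Here $\|w_1\|_{X_\delta}\le C(t^{2\Lambda}+t^{\Lambda_1})$, and $w_1$ is Lipschitz in $\sigma$ with constant $O(t^\Lambda)$. Equation (9) becomes $\sigma=\mathcal T(\chi_2\sigma)+\mathcal R(\sigma)$, where $\mathcal R$ has three parts.

1. The first is $\beta\zeta\langle e\cdot G-K(\chi_2\sigma)\rangle$. The difference $G-\mathbb P_t(\chi_2\sigma e)$ consists of $w_1$, the two errors in Lemma 2, and $\mathbb P_t(\chi_2\sigma G_0)$. Each is either $o(t^\Lambda)$ in $X_\delta$ or $O(t^\Lambda)$ in $X_{2\delta}$. By (6), this part is $o(t^\Lambda)$.
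2. The second is $\zeta\langle|e+G_0+G|^\beta-1-\beta e\cdot G\rangle$. By Taylor's formula and (6), it is $O(t^{\Lambda_1}+t^{2\Lambda})$.
3. The third is the last term of (9), which is $O(t)$.

The same estimates show that the first two parts have Lipschitz constants $o(1)$ as $T\to0$, for any Hölder exponent in $(0,\alpha]$. For the third, the derivative of $v\mapsto|v|^\beta$ is $(\beta-1)$-Hölder. That part therefore has Lipschitz constant $O(T)$ on the ball when distances are measured with the exponent $\alpha'=(\beta-1)\alpha$.

Since $\chi_2\zeta=\zeta$, we have $(\mathcal T\chi_2)^j=\mathcal T^j\chi_2$. Lemma 1 then bounds $(I-\mathcal T\chi_2)^{-1}$ uniformly in $T$, for both exponents. All the operators depend continuously on $t>0$. The elements of the ball that are continuous in time for the exponent $\alpha'$ form a complete space in the weaker distance. For small $T$, the map $(I-\mathcal T\chi_2)^{-1}\mathcal R$ is a contraction of this space. Its fixed point satisfies (2) with $\gamma=\delta$. ∎

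### 3.2. A decay estimate for all $\beta>1$

Consider any regular solution near one pole. After shifting $s$ and rescaling $t$, we may assume that the quantity $t|V_i|^\beta$ becomes $z=te^{-n\beta s}$, and that $v$ is represented by $e+G$ with $|G|\le\frac12e^{\gamma s}$ for $s\le0$. Now put
$$
\bar\mu=1+z,\qquad \zeta=\frac z{1+z},\qquad h=\langle|e+G|^\beta-1\rangle,\qquad \sigma=\zeta h .
$$
Then $\mu=\bar\mu(1+\sigma)$. Since $v/\mu-V_i/\bar\mu$ is a gradient, (4) holds with
$$
F=\sigma e+N,\qquad N=\frac{\sigma}{1+\sigma}(G-\sigma e).
$$
Also $(t\partial_t+1)h=\beta e\cdot G+N_0$, with $|N_0|\le C|G|^2$.

For each $Y$ in an orthonormal basis of harmonics let $U_Y=(g,m,h)$, where $h$ now stands for its $Y$-coefficient. In degree $0$ we have $g=0$ by conservation of flux, and we put $m=0$. Let $|U|$ be the $\ell^2$ norm over all harmonics. The tangential part of $G$ is $-(1+\sigma)\nabla_{S^n}\psi$, so $|U|$ is comparable to $\|(G,h)\|_{L^2(S^n)}$. Hence
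$$
|U|\le Ce^{\gamma s},\qquad \|N\|_{L^2(S^n)}\le C\zeta e^{\gamma s}|U|,\qquad \|N_0\|_{L^2(S^n)}\le Ce^{\gamma s}|U|. \tag{10}
$$

We use the variables $\tau=\log t$ and $y=\log z$, so that $\partial_s=-n\beta\partial_y$ and $t\partial_t=\partial_\tau+\partial_y$. Let $\chi$ be the product of a cutoff in $s$ and a cutoff in $\tau$. It is supported in $\{s<0,\ \tau<\log T\}$ and equals $1$ on $\{s\le-1,\ \tau\le\log T-1\}$. Put
$$\hat U(\lambda,y)=\int e^{-\lambda\tau}\chi U\,d\tau .$$
For $k\ge1$, equations (5) and the equation for $h$ give $L_{k,\lambda}\hat U_Y=\hat R_Y$, where
$$
L_{k,\lambda}(g,m,h)=\Big(m-\frac{g'}\kappa,\ \ g-\frac{m'}\kappa+\frac{\zeta-c}{\kappa}m-\zeta h,\ \ h'+(\lambda+1)h-\beta g\Big). \tag{11}
$$
Here primes denote $\partial_y$, $\kappa=\sqrt\ell/(n\beta)$ and $c=(n-1)/(n\beta)<1$. The remainder $R$ collects $\chi N$, $\chi N_0$ and the terms containing derivatives of $\chi$.

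The characteristic exponents of (11) at $y=-\infty$ are
$$
p_+=\frac k{n\beta},\qquad p_-=-\frac{k+n-1}{n\beta}\le-\frac1\beta,\qquad -1-\lambda .
$$
At $y=+\infty$ they are the roots $a_1,a_2,a_3$ of
$$
P(a)=(a+\lambda+1)q(a)-\beta\kappa^2,\qquad q(a)=\kappa^2+(1-c)a-a^2 .
$$
Fix $0<\varepsilon<\min(\gamma/(n\beta),1/\beta)$ such that $q(-\varepsilon)>0$ for all $k\ge1$. Define
$$
\|U\|_{\Theta,A}=\|U/W\|_{L^2(dy)},\qquad W=z^{-\Theta}(1+z)^{\Theta+A},
$$
and let $L^2_{\Theta,A}$ and $H^1_{\Theta,A}$ be the corresponding spaces.

We use the following fact [11]. If a continuous matrix $M(y)$ has limits at $\pm\infty$ without imaginary eigenvalues, then $\partial_y-M:H^1\to L^2$ is Fredholm. Consequently $L_{k,\lambda}:H^1_{\Theta,A}\to L^2_{\Theta,A}$ is Fredholm unless an exponent at $-\infty$ has real part $-\Theta$ or some $a_j$ has real part $A$.

**Lemma 3.** *Let $-\varepsilon<A<0$ and $\operatorname{Re}\lambda\ge0$. Then $L_{k,\lambda}$ is injective on $H^1_{\Theta,A}$ in each of the following cases:*

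*(i) $0<\Theta<1/\beta$;*

*(ii) $\beta\ge\beta_*$, $k=1$ and $\lambda=1/\beta<\Theta<1$.*

*Proof.* There is always a root $a_j$ with positive real part. Indeed, $|P|$ takes the same value at the two real zeros of $q$, whose midpoint is $(1-c)/2>0$. If every $a_j$ had nonpositive real part, $|P|$ would be strictly larger at the larger zero.

In case (ii) there are two distinct roots in $[0,\infty)$, because
$$
P(0)=\kappa^2(1+\beta^{-1}-\beta)\le0,\qquad P(p_+)=p_+(p_++\lambda)>0,\qquad P(+\infty)=-\infty .
$$

An element of the kernel satisfies, with $D=\partial_y$,
$$
(p_+-D)(D-p_-)g+e^y\big(q(D)g-\kappa^2h\big)=0,\qquad (D+\lambda+1)h=\beta g. \tag{12}
$$
Let $g^\pm(a)=\int_{\pm y>0}e^{-ay}g\,dy$, and define $h^\pm$ likewise. The $+$ transforms are holomorphic for $\operatorname{Re}a>A$, and the $-$ transforms for $\operatorname{Re}a<-\Theta$. They satisfy
$$
(p_+-a-1)(a+1-p_-)g^\pm(a+1)+q(a)g^\pm(a)-\kappa^2h^\pm(a)=\pm\pi_0(a),
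$$
$$
(a+\lambda+1)h^\pm(a)-\beta g^\pm(a)=\pm h(0),
$$
where $\pi_0$ is a polynomial of boundary terms.

These relations continue $g^-$ and $h^-$ meromorphically to the right, with polynomial growth in vertical strips away from the real axis. Poles arise only on $p_++\mathbb N_0$ and, in case (ii), on $p_-+\mathbb N_0$. Each sequence contributes at most one to the order of a pole.

On $\operatorname{Re}a>A$, the sum $\mathcal G=g^++g^-$ satisfies
$$
(p_+-a-1)(a+1-p_-)(a+1+\lambda)\,\mathcal G(a+1)=\prod_j(a-a_j)\;\mathcal G(a).
$$
Therefore
$$
\Psi(a)=\mathcal G(a)\,\frac{\Gamma(a+1-p_-)\,\Gamma(a+1+\lambda)}{\Gamma(p_+-a)\prod_j\Gamma(a-a_j)}
$$
is $1$-periodic. By Stirling's formula it is $O(|\operatorname{Im}a|^Ce^{\pi|\operatorname{Im}a|})$ as $|\operatorname{Im}a|\to\infty$.

In case (i), $\Psi$ is entire, and the growth bound reduces its Laurent series in $e^{2\pi ia}$ to a constant. It vanishes at the root with positive real part, so $\Psi=0$.

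In case (ii), $(e^{2\pi ia}-e^{2\pi ip_-})\Psi$ is entire and is a polynomial of degree at most one in $e^{2\pi ia}$. The two nonnegative roots give it two zeros, or a double zero if they differ by an integer. Again $\Psi=0$.

Thus $g^+=-g^-$ extends to $\mathbb C$ with polynomial growth and tends to zero as $a\to+\infty$. Its only possible singularity is a simple pole at $p_-$ in case (ii). So $g=0$ in case (i), and $g=Ce^{p_-y}$ in case (ii). In the latter case, (12) gives both $\kappa^2h=p_-g$ and $h=\beta g$, whence $C=0$. Finally $m=h=0$ by (11). ∎

The next estimate loses a little in the weight, but it is uniform in all frequencies.

**Lemma 4.** *Let $0<\Theta<1/\beta$ and $-\varepsilon<A_0<A<0$. There is $C$ such that*
$$\|U\|_{\Theta,A}\le C\|L_{k,\lambda}U\|_{\Theta,A_0}$$
*for all $k\ge1$, $0\le\operatorname{Re}\lambda\le1$ and $U\in H^1_{\Theta,A_0}$.*

*Proof.* Write $R=L_{k,\lambda}U$ and omit $\Theta$ from the norms.

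*Step 1: large $k$, in a weak norm.* Fix $B>\beta^2/(1-\Theta)$ and let $W$ be the weight of $\|\cdot\|_B$. Multiply the first two equations by $\bar mW^{-2}$ and $\bar gW^{-2}$, add, and integrate by parts. The derivative terms contribute $O(1/\kappa)\|(g,m)\|_B^2$ to the real part. For large $k$ we get
$$\|(g,m)\|_B\le2(\|\zeta h\|_B+\|R\|_B).$$
Since $W'/W=-\Theta+(\Theta+B)\zeta$, the third equation, multiplied by $\bar hW^{-2}$, gives
$$
(1-\Theta)\|h\|_B^2+B\|\zeta h\|_B^2\le(\beta\|g\|_B+\|R\|_B)\|h\|_B .
$$
By the choice of $B$, these two inequalities imply $\|U\|_B\le C\|R\|_B$.

*Step 2: large $k$, improving the weight.* Multiply $U$ by a cutoff equal to $0$ for $y\le0$ and to $1$ for $y\ge1$. The product solves (11) with $\zeta$ replaced by $1$, and with a right side $E$ supported in $y\ge0$ such that $|E|\le C(|R|+e^{-y}|U|)$. Take Laplace transforms in $y$, denoted by tildes.

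For large $k$ we have $|q(a)|\ge(\kappa^2+|a|^2)/2$ on the strip $A_0\le\operatorname{Re}a\le B$. Eliminating $\tilde g$ and $\tilde m$ gives
$$
|\tilde g|+|\tilde m|\le C(|\tilde h|+|\tilde E|),\qquad |p(a)\tilde h|\le C|\tilde E|,\qquad p=P/q .
$$
Moreover $|p'-1|\le C/\kappa\le1/2$ on the strip, so $|p(a)-p(a')|\ge|a-a'|/2$.

Put $\eta=\min(A-A_0,1/2)$ and take $A'\in[A,B]$. Then $|p|\ge\eta/4$ on the whole of at least one of the lines $\operatorname{Re}a=A'$ and $\operatorname{Re}a=A'-\eta$. Plancherel's theorem on that line, and the equivalence of all the norms on $y\le1$, yield
$$\|U\|_{A'}\le C\big(\|R\|_{A_0}+\|U\|_{A'+1/2}\big).$$
Finitely many iterations and Step 1 prove the lemma for large $k$.

*Step 3: fixed $k$, large $|\lambda|$.* The first two equations define a Fredholm operator on $(g,m)$, because $p_-<-\Theta<p_+$ and $q(A)>0$. An element of its kernel solves $-g''+(\zeta-c)g'+\kappa^2g=0$. It tends to zero at $+\infty$, and also at $-\infty$, where the weight excludes the exponent $p_-$. By the maximum principle it vanishes. Hence
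$$\|(g,g',m)\|_A\le C(\|h\|_A+\|R\|_A).$$
The operator $J=(D+\lambda+1)^{-1}$ is uniformly bounded, since $1+W'/W\ge1-1/\beta$. From $Jg=(g-Jg')/(\lambda+1)$ we get
$$\|h\|_A\le C|\lambda|^{-1}\|(g,g')\|_A+C\|R\|_A.$$
For large $|\lambda|$ the two bounds give the estimate.

*Step 4: the remaining compact set of $(k,\lambda)$.* At each point choose $A'\in[A_0,A]$ different from all $\operatorname{Re}a_j$. The operator on $H^1_{\Theta,A'}$ is Fredholm and injective, so it is bounded below, uniformly for nearby $\lambda$. Compactness finishes the proof. ∎

We say that a function $\Phi(\tau,y)$ has property $(\mathrm D_\Theta)$ if
$$
\int e^{-2\theta\tau}\|\Phi(\tau)\|^2_{\Theta,A}\,d\tau<\infty\qquad\text{for all }\theta<\Theta,\ A>-\varepsilon .
$$

**Proposition 2.** *The function $\chi U$ has $(\mathrm D_\Theta)$ for all $\Theta\in[\varepsilon,1/\beta)$. The functions $e^{\gamma s}\chi|U|$ and $R$ have $(\mathrm D_\Theta)$ for some $\Theta\in(1/\beta,1)$.*

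*Proof.* On the support of $\chi$ we have $\tau\le y$, and $e^{\gamma s}\le e^{\eta(\tau-y)}$ for $0<\eta\le\varepsilon$. By (10), $\chi U$ has $(\mathrm D_\varepsilon)$.

Suppose that $\chi U$ has $(\mathrm D_{\Theta_0})$, and let $\Theta=\Theta_0+\eta$. Then $e^{\gamma s}\chi|U|$ has $(\mathrm D_\Theta)$. The cutoff terms in $R$ are $O(e^{\gamma s})$ and are supported where $-1\le s\le0$ or $\tau\ge\log T-1$, so they have $(\mathrm D_\Theta)$ too. By (10), $R$ has $(\mathrm D_\Theta)$. It suffices to show that $\chi U$ then has $(\mathrm D_\Theta)$ whenever $\Theta<1/\beta$, since iteration gives both assertions.

Fix $Y$ of degree $k\ge1$ and $A\in(-\varepsilon,0)$. The transform $\hat R_Y$ is holomorphic in the strip $S=\{0<\operatorname{Re}\lambda<\Theta\}$, with values in $L^2_{\Theta,A}$. The operator $L_{k,\lambda}$ is Fredholm in $S$ off the curve
$$
\Sigma_A=\{-1-a+\beta\kappa^2/q(a):\ a=A+i\xi,\ \xi\in\mathbb R\}.
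$$
Here $q(A+i\xi)=\varrho+i\xi c_A$, with $\varrho=q(A)+\xi^2>0$ and $c_A=1-c-2A>0$. Thus
$$\operatorname{Re}(1/q)=(\varrho+c_A^2\xi^2/\varrho)^{-1}$$
decreases strictly in $|\xi|$. Along $\Sigma_A$ the real part therefore decreases strictly in $|\xi|$ to $-1-A<0$, while the imaginary part has the sign of $-\xi$. It follows that every component of $S\setminus\Sigma_A$ meets $\{\operatorname{Re}\lambda<\Theta_0\}$.

Near each point of $S\setminus\Sigma_A$, Lemma 3 and the Fredholm property give a holomorphic left inverse $M_\lambda$ of $L_{k,\lambda}$. The equation $L_{k,\lambda}\hat U_Y=\hat R_Y$ is solvable exactly where the holomorphic function $(L_{k,\lambda}M_\lambda-I)\hat R_Y$ vanishes. It is solvable for $\operatorname{Re}\lambda<\Theta_0$. By the identity theorem it is solvable on all of $S\setminus\Sigma_A$, and the solution is holomorphic.

By Lemma 3, solutions obtained for different $A$ agree. Each $\lambda$ lies on $\Sigma_A$ for at most three values of $A$. Hence $\hat U_Y$ extends holomorphically to $S$, with values in $H^1_{\Theta,A}$ for every $A>-\varepsilon$.

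Lemma 4 now bounds the $L^2$ norms of $\hat U_Y$ on vertical lines by those of $\hat R_Y$, uniformly in $Y$. In degree $0$ the same conclusions follow from the boundedness of $(D+\lambda+1)^{-1}$. The Paley–Wiener theorem for strips and summation over $Y$ give $(\mathrm D_\Theta)$. ∎

### 3.3. Case $1<\beta<\beta_*$: uniqueness

**Proposition 3.** *If $1<\beta<\beta_*$, two regular solutions on $[0,T]$ coincide.*

*Proof.* Let $\xi=\log(\mu_1/\mu_2)$. Given a small $\eta>0$, let $\mathcal B$ be a union of balls around the poles on which $|v_j-V|\le\eta|V|$, where $V=V_i$ in the $i$th ball. There $\mu_j=(1+t|V|^\beta)(1+O(\eta))$. Put
$$
Z=\int_{\mathcal B}|V|^{2-\beta}\xi^2+\int_{\Omega\setminus\mathcal B}\xi^2,\qquad I=\int_{\mathcal B}\frac{|V|^2\xi^2}{1+t|V|^\beta}\le\frac Zt,\qquad J=\int_\Omega\frac{|v_1-v_2|^2}{\mu_1}.
$$
For $t>0$, the gradients $\nabla u_j$ tend to zero at the poles, so $u_1-u_2\in C^1(\overline\Omega)$. Testing with this function and using Cauchy–Schwarz gives
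$$
J\le\int_\Omega\frac{|v_2|^2(e^\xi-1)^2}{\mu_1}\le(1+C\eta)I+C_\eta Z .
$$
Since $\mu_1\partial_t\xi=|v_1|^\beta-|v_2|^\beta-|v_2|^\beta(e^\xi-1)$, we obtain
$$
\tfrac12Z'\le(\beta+C\eta)\sqrt{IJ}-(1-C\eta)I+C_\eta\sqrt{ZJ}\le(\beta-1+C\eta)\frac Zt+C_\eta Z .
$$
Choose $\theta\in(\beta-1,1/\beta)$ and then $\eta$ small. For a suitable $C$, the function $t^{-2\theta}e^{-Ct}Z$ is nonincreasing.

Near the poles $|\xi|\le C\zeta(|h_1|+|h_2|)$, and the measure $|V|^{2-\beta}dx$ is bounded by a multiple of the volume on $\mathcal C$. Elsewhere $\xi=O(t)$. Proposition 2 with $A=0$ therefore gives $\int_0^Tt^{-2\theta}Z\,dt/t<\infty$. Together with the monotonicity, this forces $Z\equiv0$. ∎

Propositions 1 and 3 prove Theorem 1(a).

### 3.4. Case $\beta\ge\beta_*$

*Proof of Theorem 1(b).* Suppose a regular solution exists. Work at a pole with $\nabla H_i(x_i)\ne0$, and let $Y$ be the harmonic of degree one in that direction.

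Take $\Theta\in(1/\beta,1)$ from Proposition 2. Choose $A\in(-\varepsilon,0)$ so that $L_{1,1/\beta}$ is Fredholm on $H^1_{\Theta,A}$. By Lemma 3(ii) it is bounded below, and so is $L_{1,\lambda}$, uniformly for $\lambda$ near $1/\beta$. Since $\hat R_Y$ is holomorphic near $1/\beta$,
$$
\|\hat U_Y(\lambda)\|_{\Theta,A}=O(1)\qquad\text{as }\lambda\uparrow1/\beta. \tag{13}
$$
We show that the initial anisotropy contradicts this bound.

Put $X=g-\sqrt n\,m$. Here $\ell=n$ and $b=n\beta\zeta-(n-1)$, so (5) gives
$$
\partial_s(e^{-ns}X)=e^{-ns}\mathcal S,\qquad \mathcal S=n\zeta(\beta\sqrt n\,m-h)+\sqrt n\,N_2-nN_1,
$$
where $N_1,N_2$ are the coefficients of $N$. At $t=0$, the function $g$ is a nonzero multiple of $e^{ns}$ and $m=-\sqrt n\,g$. By continuity, $e^{-ns}X$ tends to a constant $X_0\neq0$ as $t\to0$, uniformly for $-1\le s\le0$.

Let $\vartheta(y)$ be a cutoff equal to $1$ for $y\le0$ and to $0$ for $y\ge1$. For each $t>0$, the function $\vartheta\chi e^{-ns}X$ has compact support in $s$. Integrating its $s$-derivative against $t^{1/\beta-\lambda}$ gives, for $\lambda<1/\beta$,
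$$
\iint t^{1/\beta-\lambda}\,\vartheta\,\chi_s\,e^{-ns}X\,ds\,d\tau=\iint t^{-\lambda}z^{1/\beta}\chi\,(n\beta\vartheta'X-\vartheta\mathcal S)\,ds\,d\tau .
$$
As $\lambda\uparrow1/\beta$, the left side is asymptotic to $-X_0/(1/\beta-\lambda)$.

On the right side, integrate first in $\tau$ at fixed $y$. By (10), the result is bounded in absolute value by
$$
C\int_{y\le1}z^{1+1/\beta}\Big(|\hat U_Y(\lambda,y)|+\int e^{-\lambda\tau}e^{\gamma s}\chi|U|\,d\tau\Big)dy .
$$
Since $\Theta<1+1/\beta$, this stays bounded by Cauchy–Schwarz, (13) and Proposition 2. This is a contradiction. ∎

*Proof of Theorem 1(c).* We use the classical Pohozaev identity. Place the origin in $\Omega$. In the plane, the field $(x\cdot v_0)v_0-\frac12|v_0|^2x$ is divergence free off the poles. Its flux through $\partial\Omega$ is $-\frac12\int_{\partial\Omega}|v_0|^2x\cdot\nu$, which is nonpositive by convexity. If $\nabla H_i(x_i)=0$, its flux out of a small circle around $x_i$ tends to $f_i^2/(4\pi)>0$. This cannot happen at every pole. ∎

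## 4. Explicit channels emerging from a point source

*Proof of Theorem 2.* We use the time variable of (3) and take the line to be the $x_3$-axis. Let $a=Lt^{1/4}$ and let $\Gamma_t$ be the segment $|x_3|\le a$ of this axis. With $\varrho$ the distance from the axis, introduce prolate spheroidal coordinates $\xi\ge1$, $|\eta|\le1$ by
$$x_3=a\xi\eta,\qquad \varrho^2=a^2(\xi^2-1)(1-\eta^2).$$
Then $\Gamma_t=\{\xi=1\}$, and
$$
|\nabla\xi|^2=\frac{\xi^2-1}{a^2(\xi^2-\eta^2)},\qquad \partial_t\xi=-\frac{x\cdot\nabla\xi}{4t}=-\frac{\xi(\xi^2-1)}{4t(\xi^2-\eta^2)} .
$$
The uniform probability measure on $\Gamma_t$ has Newtonian potential $\frac1{8\pi a}\log\frac{\xi+1}{\xi-1}$. It is therefore the divergence of
$$v=\frac{\nabla\xi}{4\pi a(\xi^2-1)}.$$
Define
$$
\mu=M(\xi)=1+\frac1{8\pi^2L^4}\Big[\frac1{\xi^2-1}+\log\Big(1-\frac1{\xi^2}\Big)\Big],\qquad u=\frac1{4\pi a}\int_\xi^\infty\frac{d\xi'}{(\xi'^2-1)M(\xi')} .
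$$
Then $v=-\mu\nabla u$. From $M'(\xi)=-\big(4\pi^2L^4\xi(\xi^2-1)^2\big)^{-1}$ we get, off $\Gamma_t$,
$$
\partial_t\mu=\frac1{16\pi^2a^4(\xi^2-1)(\xi^2-\eta^2)}=|v|^2 .
$$
Also $\mu(t,x)\to1$ as $t\to0$ for $x\ne0$.

The function $(\xi^2-1)M(\xi)$ is bounded below by a positive constant, and $|\nabla\xi|\le1/a$. So $u$ is Lipschitz. Its energy density $|v||\nabla u|$ is locally integrable and is $O(|x|^{-4})$ at infinity.

It remains to check the elliptic equation. Let $\phi$ be an admissible test function. For $|x_3|\le a'<a$ we have $\mu\ge c'\varrho^{-2}$ with $c'>0$. Suppose $\phi$ took different values at two points of $\Gamma_t$ in this range. Then $\int_{-a'}^{a'}|\partial_3\phi|^2dx_3$ would be bounded below on all nearby parallel lines. The energy of $\phi$ would be at least a multiple of $\int_0d\varrho/\varrho=\infty$.

Thus $\phi$ is constant on $\Gamma_t$. The integral $\int\mu\nabla u\cdot\nabla\phi=-\int v\cdot\nabla\phi$ is the mean of $\phi$ over $\Gamma_t$, which is $\phi(0)$. ∎

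**Remark.** The segment is a perfect conductor created by the dynamics. The distributional equation $\operatorname{div}v=\delta_0$ holds only after adding the singular flux that it carries,
$$\tfrac12(\operatorname{sign}x_3-x_3/a)\,e_3\,\mathcal H^1|_{\Gamma_t}.$$
The non-uniqueness does not come from the elliptic problem. Testing with $(u_1-u_2-\epsilon)_+$ shows that $\mu(t)$ determines $u(t)$ in this class.

## 5. Conclusions and discussion

For point sources and uniform initial conductivity, the extended DMK model is locally and uniquely solvable among regular solutions when $1<\beta<\beta_*$. This range cannot be enlarged in any dimension. In a convex planar domain, smooth or rectangular, it cannot be enlarged for any choice of point sources and sinks.

Theorem 1(b) does not exclude solutions that violate (2). It shows that a solution which is classical away from the poles must violate (2) on every initial time interval. Constructing such solutions remains open. Theorem 2 shows that, at least for $\beta=2$ in $\mathbb R^3$, finite energy alone does not select one solution. We have not determined what the finite element scheme of [1] selects above the threshold as the mesh is refined.
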